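# The Duration of Evolution towards a Maximal Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bomze's clique algorithm follows the replicator dynamics for the adjacency matrix of a graph plus $\alpha I$, with $\alpha=\frac12$. The added term was introduced to remove spurious solutions. We ask what it does to the running time. For fixed $0<\alpha<1$ and every graph of order $n$, the flow from a uniformly random point determines its limit, a maximal clique, within time $O(nk\log n)$ with high probability, where $k$ is the size of that clique. The same holds for the exponential discretization, and for the classical iteration once a polynomially large constant is added to all matrix entries. For the flow with $\alpha=\frac12$ the bound is sharp up to a factor $O(\log^2 n)$, and for small random perturbations of the barycentre we find the worst case up to a constant factor. For $\alpha=0$, in contrast, there are graphs with a single local solution, attracting all interior trajectories, which the flow from a uniformly random point with high probability approaches only after a time given by a tower of exponentials of height proportional to $n$.

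**Key words:** replicator dynamics; maximal clique; regularization; saddle point; smoothed analysis

## 1. Introduction

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph with $n\ge2$ nodes and adjacency matrix $A_{\mathcal G}$. A *clique* is a set of pairwise adjacent nodes, and it is *maximal* if no node can be added to it. We write $'$ for transposition, $\mathbf 1$ for the all-ones vector, $e_i$ for the standard basis vectors, and $S^n=\{x\ge0:\mathbf 1'x=1\}$. For $\sigma\subseteq\mathcal V$, let $x(\sigma)=\sum_{i\in\sigma}x_i$, and let $b_\sigma\in S^n$ be the uniform distribution on $\sigma$. Consider the program

$$x'A_\alpha x\to\max!\quad\text{subject to }x\in S^n,\qquad A_\alpha=A_{\mathcal G}+\alpha I. \tag{1.1}$$

The case $\alpha=0$ is due to Motzkin and Straus [10], and Pelillo [11] applied replicator dynamics to it. Bomze [2] took $\alpha=\frac12$ and proved that the local solutions are then exactly the points $b_\sigma$ with $\sigma$ a maximal clique. This remains true for $0<\alpha<1$ [3]. His algorithm follows a trajectory until it settles, and his experiments compare the two values of $\alpha$ after equally many iterations. How long does a trajectory need to settle, and does the answer depend on the regularization?

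The convergence results available for this problem are asymptotic. Every replicator trajectory for a symmetric matrix converges [8]. Mooij and Kryven [9] show that the corresponding Lotka–Volterra system selects a maximal independent set from almost every starting point. More generally, first-order methods almost surely avoid strict saddle points [7].

Such statements need not have polynomial versions. Gradient descent from a random point can be delayed by saddles for exponential time [5], and the standard remedy is to keep injecting noise [6]. Multiplicative methods face a second obstacle: a coordinate that has become tiny needs a long time to recover. Anagnostides, Panageas, Patris and Sandholm [1] use this to prove a lower bound of $2^{\Omega(m\log m)}$ iterations in $m\times m$ potential games. We know of no earlier polynomial bound for the clique dynamics on general graphs.

We show that regularization, together with randomness in the starting point alone, overcomes both obstacles. Fix $0<\alpha<1$ and start from a uniformly random point. With probability at least $1-(2n+1)e^{-n}$, the trajectory is irrevocably committed to a maximal clique by time $O(nk\log n)$, where $k$ is the size of that clique (Theorem 6). The theorem covers the flow, its exponential discretization, and the classical iteration for $A_\alpha+\gamma\mathbf{11}'$ with $\gamma$ polynomially large. It does not cover that iteration with $\gamma=0$. It also applies to slightly perturbed starting points, in the spirit of smoothed analysis [14].

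Two lower bounds for the flow complete the answer. For $\alpha=\frac12$ and random relative perturbations of the barycentre of size $\eta\le1/n$, the worst-case time has exact order $nk\log(1/\eta)$ when $2\le k\le n/2$ (Theorems 6 and 7). For $\alpha=0$, the time from a uniformly random point can be a tower of exponentials of linear height, even on graphs without spurious solutions (Theorem 8).

Section 2 treats general symmetric matrices and bounds the total instability that a random trajectory can encounter. Section 3 specializes to cliques, and Section 4 presents the slow instances. Two matrix inequalities are proved in the Appendix.

## 2. The Total Instability along a Replicator Trajectory

In this section $A$ is any symmetric $n\times n$ matrix with entries in $[0,1]$, and $f(x)=x'Ax$. We consider the flow

$$\dot x_i=x_i[(Ax)_i-f(x)] \tag{2.1}$$

and two iterations with step size $0<h\le1$, in which $x$ stands for $x(t)$:

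$$x_i(t+h)=\frac{x_i\exp(h(Ax)_i)}{\sum_jx_j\exp(h(Ax)_j)}, \tag{2.2}$$

$$x_i(t+h)=x_i\,\frac{1+h(Ax)_i}{1+hf(x)}. \tag{2.3}$$

Iteration (2.2) is the multiplicative weights method, applied to cliques in [12]. Iteration (2.3) is the one in [2], for the matrix $A+h^{-1}\mathbf{11}'$. Discrete trajectories are taken to be constant on the intervals $[jh,(j+1)h)$, so that integrals over time make sense for all three dynamics. All trajectories start in the relative interior of $S^n$.

Every horizon $T\ge1$ is called *admissible* for (2.1). For (2.2) we require in addition that $T$ be a multiple of $h$, and for (2.3) also that $24n^{3/2}hT\le1$.

Introduce logarithmic coordinates by $x=p(u)$, where $p_i(u)=e^{u_i}/\sum_je^{u_j}$. The flow becomes $\dot u=Ap(u)$, and the iterations become

$$u(t+h)=u(t)+hF(p(u(t))), \tag{2.4}$$

with $F(x)=Ax$ and $F_i(x)=h^{-1}\log(1+h(Ax)_i)$, respectively. In both cases $0\le F_i\le1$. The derivative of $p$ is $H(x)=\operatorname{Diag}(x)-xx'$, and

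$$v'H(x)v=\sum_ix_i(v_i-x'v)^2=\operatorname{Var}_x(v).$$

Call a pair of vectors $(v,\xi)$ *tame* if $\mathbf 1'\xi=0$ and $\|\xi\|_1^2\le v'\xi$. By the Cauchy–Schwarz inequality, $(v,H(x)v)$ is tame. For fixed $v$ the condition is convex in $\xi$, so integration along a segment shows that $(v,\,p(u+v)-p(u))$ is tame too. Replacing $A$ by $A-\frac12\mathbf{11}'$, we also see that

$$|(A\xi)_i|\le\tfrac12\|\xi\|_1\quad\text{and}\quad|\xi'A\xi|\le\tfrac12\|\xi\|_1^2\qquad\text{if }\mathbf 1'\xi=0. \tag{2.5}$$

We first record versions of two standard facts, the Fundamental Theorem of Selection and the regret bound. Put $D(x)=\operatorname{Var}_x(Ax)$.

LEMMA 1. *(a) Under (2.1), $\dot f=2D$. Under (2.2) and (2.3), each step increases $f$ by at least $\frac12hD$. In particular $\int_0^\infty D\,dt\le2$.*

*(b) Let $T$ be admissible and $t\le T$, with $t$ a multiple of $h$ in the discrete cases. Then for all $i$,*

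$$\int_0^t[(Ax)_i-f(x)]\,ds\le\log\frac1{x_i(0)}+2.$$

*Proof.* For the flow both assertions follow directly from (2.1) and $x_i(t)\le1$.

(a) Let $\xi=x(t+h)-x(t)$. Under (2.3), $\xi=hH(x)Ax/(1+hf)$. Under (2.2), $\xi=\int_0^hH(p(u+sAx))Ax\,ds$, and $p(u+sAx)\ge e^{-s}x$ coordinatewise. In both cases $(hAx,\xi)$ is tame and $\xi'Ax\ge\frac12hD$. By (2.5), the increase of $f$ is

$$2\xi'Ax+\xi'A\xi\ge(2-h/2)\,\xi'Ax\ge\tfrac12hD.$$

(b) Under (2.2), the inequality $e^s\le1+s+s^2$ for $|s|\le1$ shows that one step increases $\log x_i$ by at least $h[(Ax)_i-f]-h^2D$. Under (2.3), the increase is at least $h[(Ax)_i-f]-h^2/2$. The error terms sum to at most $2$, by (a) and by admissibility, respectively. □

The Jacobian matrix of the flow in logarithmic coordinates is $AH(x)$. We measure its instability by the sum $\Lambda(x)$ of its positive eigenvalues. These are the positive eigenvalues of $H^{1/2}AH^{1/2}$, so $\Lambda$ is continuous and

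$$\Lambda(x)=\max\{\operatorname{tr}(YA):0\preceq Y\preceq H(x)\}, \tag{2.6}$$

where $\preceq$ is the semidefinite order.

We shall bound the time integral of $\min\{\Lambda,1\}$ by comparing exponential growth of volume with the linear growth of $u(t)$. Cheung and Piliouras [4] use such a comparison in zero-sum games. They also show that volume contracts in coordination games, so the full volume is of no use here. We isolate the expanding directions by an increasing indefinite quadratic form, a device familiar from the work of Smith [13] and Wojtkowski [15].

If $A$ is nonsingular, the form is easy to find: any two trajectories of the flow satisfy

$$\frac d{dt}(u-\tilde u)'A^{-1}(u-\tilde u)=2(u-\tilde u)'(p(u)-p(\tilde u))\ge0.$$

A slowly decreasing shift of $A$ takes care of singular matrices and of the nonlinearity of $F$.

LEMMA 2. *Let $T$ be admissible for (2.2) or (2.3). There are nonsingular matrices $M_t=A+\epsilon_tI$ with $\epsilon_t>0$, for $t=0,h,\dots,T$, with the following properties. Write $Q_t(v)=v'M_t^{-1}v$.*

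*(a) The span $E_+$ of the eigenvectors of $M_t$ with positive eigenvalues does not depend on $t$, and $M_0\preceq2M_T$ on $E_+$.*

*(b) If $v(t)$ is the difference of two solutions of (2.4), then $Q_t(v(t))$ is nondecreasing.*

*(c) If $v(t)$ solves the linearization of (2.4) along a trajectory, then*

$$Q_{t+h}(v(t+h))\ge Q_t(v(t))+h\,v(t)'H(x(t))v(t).$$

*Proof.* Put $\epsilon^*=1/(48nT)$ and $\mu=\epsilon^*/(3(n+1)T)$, so that $\mu\ge8(\epsilon^*)^2$. The interval $(0,\epsilon^*)$ has an open subinterval of length $3\mu T$ containing no eigenvalue of $-A$. Let $\epsilon_t=\epsilon_0-\mu t$ run through its middle third. No eigenvalue of $M_t$ changes sign, and the positive eigenvalues of $M_T$ are at least $\mu T$. This gives (a).

In both (b) and (c), with $v=v(t)$, we have

$$v(t+h)=v+h(A\xi+r)$$

for a tame pair $(v,\xi)$. Here $\xi$ is the difference of the two points of $S^n$ in case (b), and $\xi=H(x(t))v$ in case (c). For (2.2), $r=0$. For (2.3), the derivative of $s\mapsto h^{-1}\log(1+hs)$ lies in $[1-h,1]$ on $[0,1]$. Hence (2.5) and admissibility give

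$$\|r\|_2\le\tfrac12h\sqrt n\,\|\xi\|_1\le\epsilon^*\|\xi\|_1.$$

Write $v(t+h)=a+b$ with $a=v+hM_t\xi$ and $b=h(r-\epsilon_t\xi)$. By (2.5) and tameness,

$$Q_t(a)=Q_t(v)+2hv'\xi+h^2\xi'M_t\xi\ge Q_t(v)+\tfrac32hv'\xi,$$

$$\frac{\|b\|_2^2}{\mu h}\le\frac{4h(\epsilon^*)^2}{\mu}\|\xi\|_1^2\le\tfrac12hv'\xi.$$

Lemma 9(a) of the Appendix, with $\delta=\mu h$, now yields $Q_{t+h}(a+b)\ge Q_t(v)+hv'\xi$. Since $v'\xi\ge0$, both (b) and (c) follow. □

THEOREM 3. *Consider any of the dynamics (2.1)–(2.3), an admissible horizon $T$, and $R>0$. If $x(t)$ denotes the trajectory starting at $p(u)$, then*

$$\int_{[-R,R]^n}\exp\Big(\frac14\int_0^T\min\{\Lambda(x(t)),1\}\,dt\Big)\,du\le[6(R+T)]^n.$$

*Proof.* We begin with the iterations. Let the columns of $W_0$ form an orthonormal basis of $E_+$, put $\Pi=W_0W_0'$, and define

$$\Psi(u)=(I-\Pi)u+\Pi u(T),\qquad\text{where }u(0)=u.$$

This map is injective. Indeed, if two initial points have the same image, then the difference of their trajectories satisfies $v(0)\in E_+$ and $v(T)\in E_+^\perp$. Lemma 2(b) gives $Q_0(v(0))\le Q_T(v(T))\le0$, whence $v(0)=0$.

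Next we estimate its Jacobian determinant. Put

$$W_t=\frac{\partial u(t)}{\partial u}W_0,\qquad\Gamma_t=W_t'M_t^{-1}W_t.$$

Then $\Gamma_0$ is positive definite, and Lemma 2(c) says that $\Gamma_{t+h}\succeq\Gamma_t+hW_t'HW_t$, where $H=H(x(t))$. So all $\Gamma_t$ are positive definite, and with $K=W_t\Gamma_t^{-1}W_t'$ we get

$$\det\Gamma_{t+h}\ge[1+h\operatorname{tr}(HK)]\det\Gamma_t.$$

Now $K\succeq0$, and $K\succeq M_t\succeq A$ by Lemma 9(b). For $0\preceq Y\preceq H$ it follows that $\operatorname{tr}(HK)\ge\operatorname{tr}(YK)\ge\operatorname{tr}(YA)$. Thus $\operatorname{tr}(HK)\ge\Lambda(x(t))$. As $1+s\ge e^{s/2}$ on $[0,1]$, we obtain

$$\frac{\det\Gamma_T}{\det\Gamma_0}\ge\exp\Big(\frac12\int_0^T\min\{\Lambda,1\}\,dt\Big).$$

By Lemma 2(a), $M_T^{-1}\preceq2W_0\Gamma_0W_0'$, and therefore $\Gamma_T\preceq2(W_0'W_T)'\Gamma_0(W_0'W_T)$. The derivative of $\Psi$ is block triangular with respect to $E_+\oplus E_+^\perp$, with diagonal blocks $W_0'W_T$ and $I$. Hence

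$$\Big|\det\frac{\partial\Psi}{\partial u}\Big|\ge2^{-n/2}\exp\Big(\frac14\int_0^T\min\{\Lambda,1\}\,dt\Big).$$

Finally, $\Psi(u)=u+\Pi(u(T)-u)$ and $\|u(T)-u\|_\infty\le T$. So $\Psi$ maps $[-R,R]^n$ into a Euclidean ball of radius $\sqrt n(R+T)$, whose volume is at most $(2\pi e)^{n/2}(R+T)^n$. The assertion follows by a change of variables, since $\sqrt{4\pi e}<6$.

For the flow, note that (2.2) is Euler's method for $\dot u=Ap(u)$. Let $h=T/N\to0$ and apply Fatou's lemma. □

## 3. Evolution towards a Maximal Clique in Polynomial Time

Theorem 3 does not limit the time spent waiting for a tiny coordinate to recover. To bound that time we use the structure of the clique problem.

Let $A=A_\alpha$ with $0<\alpha<1$. Put $B=\mathbf{11}'-A$ and $g(x)=x'Bx=1-f(x)$. Let $q_j$ be the total weight $\sum x_i$ of the *non-neighbours* of $j$, that is, of the nodes $i\ne j$ not adjacent to $j$. Then

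$$(Bx)_j=(1-\alpha)x_j+q_j,\qquad(Ax)_j-f=g-(Bx)_j,\qquad g\ge\frac{1-\alpha}n.$$

By Lemma 1(a), $1/g$ grows at a rate of at least $D/(2g^2)$, so

$$\int_0^\infty\frac D{g^2}\,dt\le\frac{2n}{1-\alpha}. \tag{3.1}$$

Call the node $j$ *locked* at an interior point $x$ if

$$r_j:=q_j/x_j\le\alpha/2,$$

and let $L(x)$ be the set of locked nodes.

LEMMA 4. *The set $L(x)$ is a clique, possibly empty. Under each of (2.1)–(2.3), a locked node remains locked forever. If $L(x(t))$ is a maximal clique $\sigma$ at some time, then the trajectory converges to $b_\sigma$.*

*Proof.* Two nonadjacent locked nodes would satisfy both $x_i<x_j$ and $x_j<x_i$, so $L(x)$ is a clique.

If $i$ is a non-neighbour of $j$, then $(Bx)_i\ge x_j$, and so

$$(Ax)_j-(Ax)_i\ge\alpha x_j-q_j. \tag{3.2}$$

Under all three dynamics, $x_i/x_j$ decreases when $(Ax)_i<(Ax)_j$. Thus $r_j$ cannot increase while $r_j<\alpha$, and locked nodes stay locked.

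Suppose now that the maximal clique $\sigma$ is locked, and let $y$ be an accumulation point of the trajectory. By Lemma 1(a), $D(y)=0$, so $(Ay)_i$ is constant on the support of $y$. A node $i\notin\sigma$ has a non-neighbour $j\in\sigma$, and $q_j(y)\le\alpha y_j/2$. If $y_i>0$, then $y_j>0$ and (3.2) gives $(Ay)_j>(Ay)_i$, which is impossible. Hence $y=b_{\tilde\sigma}$ for some $\tilde\sigma\subseteq\sigma$.

There are thus finitely many accumulation points, all stationary, so the trajectory converges to one of them. If $j\in\sigma\setminus\tilde\sigma$ and $i\in\tilde\sigma$, then eventually $(Ax)_j>(Ax)_i$, which contradicts $x_j/x_i\to0$. Therefore $\tilde\sigma=\sigma$. □

Accordingly, we define the *locking time*

$$\tau=\min\{t\ge0:L(x(t))\text{ is a maximal clique}\},$$

with $\tau=\infty$ if there is no such $t$. This is an exact stopping rule: at time $\tau$ the limit can be read off from the current point.

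The next lemma connects locking with Theorem 3. Let $U(x)=1-x(L(x))$ be the weight of the unlocked nodes.

LEMMA 5. *At every interior point of $S^n$,*

$$U\le\frac{16}{\alpha^2}\min\{\Lambda,1\}+\frac2\alpha\,\frac D{g^2}.$$

*Proof.* Let $\sigma$ be a clique maximizing $x(\sigma)$, and put $\rho=1-x(\sigma)$. We first show that

$$\Lambda\ge\alpha\rho/2, \tag{3.3}$$

using the usual comparison of matchings with vertex covers. Give the non-edges $\{i,j\}$ weights $y_{ij}\ge0$ of maximal sum subject to $\sum_jy_{ij}\le x_i$ for all $i$. The nodes whose constraints are slack form a clique, as otherwise some weight could be increased. The other nodes have total weight at most $2\sum_{\{i,j\}}y_{ij}$, so $\rho\le2\sum_{\{i,j\}}y_{ij}$. Put

$$Y=\tfrac12\sum_{\{i,j\}}y_{ij}(e_i-e_j)(e_i-e_j)'.$$

Since $\frac12(v_i-v_j)^2\le(v_i-x'v)^2+(v_j-x'v)^2$, we have $0\preceq Y\preceq H(x)$. As in the proof of [2, Theorem 9], a non-edge is a direction of positive curvature: $(e_i-e_j)'A(e_i-e_j)=2\alpha$. Hence $\operatorname{tr}(YA)=\alpha\sum_{\{i,j\}}y_{ij}$, and (2.6) gives (3.3).

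It remains to estimate the unlocked weight inside $\sigma$. Put $c_i=(Bx)_i/g$, so that $\sum_ix_i(c_i-1)^2=D/g^2$. An unlocked node $j$ satisfies $(Bx)_j\le2q_j/\alpha$. Every non-edge meeting $\sigma$ has its other end outside $\sigma$. Therefore

$$\sum_{j\in\sigma\setminus L}x_jc_j\le\frac2{\alpha g}\sum_{j\in\sigma}x_jq_j\le\frac2{\alpha g}\sum_{i\notin\sigma}x_iq_i\le\frac2\alpha\sum_{i\notin\sigma}x_ic_i.$$

Apply $1\le2c+(c-1)^2$ on $\sigma\setminus L$, and $2c\le3+(c-1)^2$ outside $\sigma$. This yields

$$x(\sigma\setminus L)\le\frac2\alpha\Big(3\rho+\frac D{g^2}\Big).$$

So $U\le\rho+x(\sigma\setminus L)\le\frac2\alpha(4\rho+D/g^2)$. Finally, $\rho\le\frac2\alpha\min\{\Lambda,1\}$ by (3.3) and $\rho\le1$. □

We can now prove the main result.

THEOREM 6. *Let $\mathcal G$ be any graph of order $n\ge2$, let $0<\alpha<1$ and $A=A_\alpha$. Let $x(0)=p(u)$, where $u\in\mathbb R^n$ is random with density at most $\phi^n$ and $\phi\ge1$. Put*

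$$\beta=\alpha(1-\alpha),\qquad\Theta=\frac{600\,n}{\beta^2}\log\frac{n\phi}\beta.$$

*Consider the flow (2.1), or (2.2) with $h\le1$, or (2.3) with $h\le1/(25n^{5/2}\Theta)$. With probability at least $1-e^{-n}-\Pr(\|u\|_\infty>n)$, the following assertions hold.*

*(a) The trajectory converges to $b_\sigma$ for a maximal clique $\sigma$, and $\tau<k\Theta$, where $k=\#\sigma$.*

*(b) In the case of the flow, for all $t\ge4k\Theta$,*

$$\|x(t)-b_\sigma\|_1\le3\exp\Big(-\frac{\beta^2(t-4k\Theta)}{8k}\Big).$$

*Proof.* Let $T=n\Theta$, rounded up to a multiple of $h$ in the discrete cases. This horizon is admissible. By Theorem 3 with $R=n$ and Markov's inequality, with the stated probability we have $\|u\|_\infty\le n$ and

$$\int_0^T\min\{\Lambda,1\}\,dt\le4n\log[6e\phi(n+T)].$$

Assume this from now on. Put $y=n\phi/\beta\ge8$. Since $n+T\le2n\Theta$, we have $6e\phi(n+T)\le7200\,e\,y^3\le y^8$. Also $\log(1/x_i(0))\le3n$. Lemma 5 and (3.1) therefore give, for every $i$,

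$$\log\frac1{x_i(0)}+2+\int_0^TU\,dt\le4n+\frac{512\,n\log y}{\alpha^2}+\frac{4n}\beta<(1-\alpha)\Theta. \tag{3.4}$$

(a) We may assume $\tau>0$. Put $t=\min\{\tau,T\}$. By Lemma 4, the sets $L(x(s))$ with $s<t$ form a finite chain of cliques, none of them maximal. Choose a node $i$ which extends the largest one. Before time $t$, neither $i$ nor any of its non-neighbours is locked, so $(Bx)_i\le U$ on $[0,t)$. Lemma 1(b) and (3.4) imply

$$\int_0^tg\,ds<(1-\alpha)\Theta. \tag{3.5}$$

Since $g\ge(1-\alpha)/n$, we get $t<n\Theta\le T$, that is, $t=\tau$. By Lemma 4 the trajectory converges to $b_\sigma$ with $\sigma=L(x(\tau))$. As $g$ is nonincreasing, $g\ge g(b_\sigma)=(1-\alpha)/k$ at all times. Now (3.5) gives $\tau<k\Theta$.

(b) Put $\kappa=(1-\alpha)/k$ and let $j\in\sigma$. The non-neighbours of $j$ are never locked. Hence $(Bx)_j\le U$ while $j$ is unlocked, and $(Bx)_j\le x_j$ afterwards. Thus

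$$\frac d{dt}\log x_j\ge\kappa-x_j-U\,1_{\{t<\tau\}}. \tag{3.6}$$

We claim that $x_j(t)\ge\kappa/2$ for $t\ge3k\Theta$. Otherwise let $(s,t]$, with $s\ge0$, be the longest interval on which $x_j<\kappa/2$, and integrate (3.6) over it. If $s=0$, then (3.4) gives $\log x_j(t)\ge\kappa t/2-(1-\alpha)\Theta>0$, which is impossible. If $s>0$, then $x_j(t)<x_j(s)$. This forces $s<\tau$ and $(t-s)\kappa/2<(1-\alpha)\Theta$, so $t<3k\Theta$. The claim follows.

Let $0<\varepsilon\le1$. For $t\ge3k\Theta$, inequality (3.2) gives

$$\dot r_j\le-x_j(\alpha-r_j)r_j\le-\frac\beta{4k}r_j.$$

After a further time $\frac{4k}\beta\log\frac2{(1-\alpha)\varepsilon}$, we therefore have $r_j\le(1-\alpha)\varepsilon/2$ for all $j\in\sigma$.

For $i,j\in\sigma$, the quantity $z=x_i/x_j-1$ is then at most $2/\kappa$ and satisfies $\dot z\le x_i[r_j-(1-\alpha)z]$. So $\dot z\le-\frac{(1-\alpha)^2}{4k}z$ whenever $z\ge\varepsilon$. After another $\frac{4k}{(1-\alpha)^2}\log\frac2{\kappa\varepsilon}$, we have $z\le\varepsilon$ for good.

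These two waiting times sum to at most $k\Theta+8k\beta^{-2}\log(1/\varepsilon)$. From then on $x_i\le(1+\varepsilon)/k$ for $i\in\sigma$, and $1-x(\sigma)\le\sum_{j\in\sigma}q_j\le\varepsilon/2$. Hence $\|x-b_\sigma\|_1\le3\varepsilon$, which proves (b). □

A uniformly random point of $S^n$ is obtained by taking $u_i=\log E_i$ with independent standard exponential variables $E_i$. Then we may take $\phi=1$, and $\Pr(\|u\|_\infty>n)\le2ne^{-n}$. For fixed $\alpha$, with high probability, (2.2) with $h=1$ thus finds a maximal clique in $O(nk\log n)$ iterations. Iteration (2.3), with the largest permitted $h$, needs $O(n^{9/2}k\log^2n)$ iterations.

The algorithm of [2] starts at the barycentre $b_{\mathcal V}$ unless this point is stationary, as it is for every regular graph. If we perturb it by taking $u$ uniform on $[-\eta,\eta]^n$ with $\eta\le1/n$, then $\phi=1/(2\eta)$. For fixed $\alpha$, Theorem 6 gives

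$$\tau=O(nk\log(1/\eta))\quad\text{with probability at least }1-e^{-n}. \tag{3.7}$$

## 4. Slow Instances with and without Regularization

This section concerns the flow (2.1). We first show that (3.7) is sharp in all three parameters.

THEOREM 7. *Let $\alpha=\frac12$, let $n$ be sufficiently large, and let $2\le k\le n/2$. There is a graph of order $n$, all of whose maximal cliques have size $k$, on which the flow has the following properties.*

*(a) If $x(0)=p(u)$ with $\|u\|_\infty\le\eta$ and $0<\eta\le1/n$, then $\tau\ge\frac13nk\log(1/\eta)$.*

*(b) If $x(0)$ is uniformly random, then $\tau\ge nk/(7\log n)$ with probability tending to one as $n\to\infty$.*

*Proof.* Join a clique $C$ of size $k-1$ completely to an independent set $J$ of size $N=n-k+1$. Put $s=x(J)$ and $w(t)=\frac12\int_0^ts$. We have $(Bx)_c=x_c/2$ for $c\in C$, and $(Bx)_i=s-x_i/2\ge s/2$ for $i\in J$. Hence

$$\frac d{dt}\Big[\log s-\frac1{k-1}\sum_{c\in C}\log x_c\Big]\le-\frac s2+\frac1k.$$

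Suppose that all initial coordinates are at least $n^{-4}$. Integration gives $se^w\le n^4e^{t/k}$, and a second integration gives $e^w\le n^5e^{t/k}$. Thus

$$t\ge k[w(t)-5\log n]. \tag{4.1}$$

The proportions $y_i=x_i/s$, $i\in J$, satisfy $\dot y_i=\frac s2y_i(y_i-\|y\|_2^2)$, and $\|y\|_2^2\ge1/N$. So $\zeta_i=1-1/(Ny_i)$ satisfies $\dot\zeta_i\le\frac s{2N}\zeta_i$. With $\zeta=\max_i\zeta_i(0)$, it follows that $\zeta_i(t)\le\zeta e^{w(t)/N}$.

If $\tau$ is finite, some $i\in J$ is locked at that time. Then $y_i\ge\frac45$ and $\zeta_i\ge1-2/N$. For $N\ge4$ this gives $w(\tau)\ge N\log(1/\zeta)-3$, and by (4.1),

$$\tau\ge k\Big[\frac n2\log\frac1\zeta-3-5\log n\Big]. \tag{4.2}$$

In case (a), the assumption on the initial coordinates holds and $\zeta\le1-e^{-2\eta}\le2\eta$.

In case (b), write $x_i(0)=E_i/\sum_jE_j$. With probability tending to one, all $E_i$ lie in $[n^{-2},2\log n]$, their sum is at most $2n$, and their sum over $J$ is at least $2N/3$. Then the assumption holds again, and $\log(1/\zeta)\ge1-\zeta\ge1/(3\log n)$.

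Both assertions now follow from (4.2). □

For $\alpha=0$, inequality (3.2) no longer protects any node. Two tiny coordinates can then displace an established one by reinforcing each other. The time this takes is the reciprocal of their size, whereas ordinary recovery takes only the logarithm of the reciprocal. We arrange that the next two coordinates decay exponentially in the meantime. Define $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j)=2^{\operatorname{tow}(j-1)}$.

THEOREM 8. *Let $\alpha=0$. For every $m\ge1$ there is a graph of order at most $500m$, containing a clique $P$ of size $2m$, with the following properties.*

*(a) The point $b_P$ is the only local solution of (1.1), and every interior trajectory of the flow converges to it.*

*(b) If $x(0)$ is uniformly random, then with probability tending to one as $m\to\infty$,*

$$\|x(t)-b_P\|_1\ge\tfrac12\qquad\text{for all }t\le\operatorname{tow}(\lceil m/2\rceil).$$

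*The same inequality holds if $x(0)$ is the barycentre.*

*Proof.* Take disjoint sets $J_1,\dots,J_m$ and $P_1,\dots,P_m$, with $\#J_j=N_j=\lceil300m/j^2\rceil$ and $\#P_j=2$. Two distinct nodes are nonadjacent exactly when they lie in the same $J_j$, or when one lies in $J_i$ and the other in $P_j$ with $i\le j$. The order is at most $(50\pi^2+3)m<500m$, and $P=P_1\cup\dots\cup P_m$ is a clique.

Put $s_j=x(J_j)$ and $z_j=x(P_j\cup\dots\cup P_m)$. With $B=\mathbf{11}'-A_{\mathcal G}$ and $g=x'Bx>0$, we have

$$(Bx)_v=s_j+z_j\quad(v\in J_j),\qquad(Bx)_v=x_v+s_1+\dots+s_j\quad(v\in P_j). \tag{4.3}$$

(a) A Karush–Kuhn–Tucker point $x$ satisfies $(Bx)_v\ge g$ for all $v$, with equality on its support. If all $s_j$ vanish, then $x=b_P$.

Otherwise let $j$ be the least index with $s_j>0$. Then $g=s_j+z_j$, so both nodes of $P_j$ have weight at least $z_j$. This forces $z_j=0$ and $s_j=g$. The feasible direction

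$$d=\sum_{v\in P_j}e_v-\frac2{s_j}\sum_{v\in J_j}x_ve_v$$

satisfies $d'Bx=0$ and $d'Bd=2+4-8<0$, so $x$ is not a local solution. Hence $b_P$ is the only one.

Every interior trajectory converges [8], and its limit is a Karush–Kuhn–Tucker point [2, Lemma 4]. Suppose that the limit differs from $b_P$, and define $j$ as above. For $i<j$, both nodes of $P_i$ have weight at least $g$ in the limit, so there $z_i\ge2g$. Consequently $s_i(t)$ decays exponentially for $i<j$. By (4.3),

$$\frac d{dt}\log\Big(s_j^{-2}\prod_{v\in P_j}x_v\Big)\ge-2(s_1+\dots+s_{j-1}).$$

The right-hand side is integrable over $[0,\infty)$. This contradicts the fact that $z_j=0<s_j$ in the limit.

(b) Put $y_j=z_j/s_j$. We shall only use the initial condition

$$y_j(0)\le j^4/10\qquad(1\le j\le m), \tag{4.4}$$

which holds at the barycentre. For a uniformly random point, write again $x_v(0)=E_v/\sum_iE_i$. With probability tending to one, $\sum_{v\in P}E_v\le3m$. A sum of $N$ independent standard exponential variables is below $\varepsilon N$ with probability at most $(\varepsilon N)^N/N!\le(e\varepsilon)^N$. Therefore

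$$\sum_{v\in J_j}E_v\ge\frac{N_j}{10j^2}\ge\frac{30m}{j^4}\quad\text{for all }j,$$

except with probability at most $\sum_j(e/(10j^2))^{N_j}$. This sum tends to zero by dominated convergence, so (4.4) holds with probability tending to one.

By (4.3),

$$\frac d{dt}\log y_j\le z_j-(s_1+\dots+s_{j-1}). \tag{4.5}$$

Put $T_0=0$ and $w_0=0$, and define

$$T_j=\min\{t\ge T_{j-1}:y_j(t)\ge\tfrac12\},\qquad w_j=\frac12\int_{T_{j-1}}^{T_j}s_j\,dt.$$

These times are finite by (a). For $i<j$ and $t\in[T_{i-1},T_i)$ we have $z_j\le z_i\le s_i/2$, so the right-hand side of (4.5) is at most $-s_i/2$. Hence

$$y_j(T_{j-1})\le\tfrac1{10}j^4e^{-w_{j-1}}.$$

Inequality (4.5) also gives $\frac d{dt}(1/y_j)\ge-s_j$. Integrating from $T_{j-1}$ to $T_j$, we obtain

$$w_j\ge5j^{-4}e^{w_{j-1}}-1.$$

Thus $w_1\ge4$ and $w_2\ge16$. If $j\ge3$ and $w_{j-1}\ge8(j-1)$, then $e^{w_{j-1}/2}\ge j^4$, and so $w_j\ge2e^{w_{j-1}/2}\ge8j$. By induction, $w_j/2\ge\operatorname{tow}(j)$ for all $j\ge1$. In particular $T_j\ge2w_j>\operatorname{tow}(j)$.

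Any $t\le\operatorname{tow}(\lceil m/2\rceil)$ therefore lies in some $[T_{j-1},T_j)$ with $j\le\lceil m/2\rceil$. There $z_j\le s_j$, and

$$\|x(t)-b_P\|_1\ge s_j+\frac{m-j+1}m-z_j\ge\frac12.\qquad\square$$

These theorems compare the times needed to approach a local solution, and they say nothing about which dynamics finds larger cliques. On the graphs of Theorem 8, the unregularized flow does reach the maximum clique in the end, while the regularized flow may stop at a smaller maximal clique.

The restriction on $h$ for iteration (2.3) is needed in our proof of Lemma 2. Whether the unshifted iteration $x_i\mapsto x_i(A_{1/2}x)_i/x'A_{1/2}x$ also locks in polynomial time from a random point remains open.

## Appendix: Lemma 9

*Let $M$ be a nonsingular symmetric $n\times n$ matrix with exactly $d$ positive eigenvalues.*

*(a) If $\delta>0$ and $M$ has no eigenvalue in $[0,\delta]$, then for all $a,b\in\mathbb R^n$,*

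$$(a+b)'(M-\delta I)^{-1}(a+b)\ge a'M^{-1}a-\|b\|_2^2/\delta.$$

*(b) If $W$ is an $n\times d$ matrix and $\Gamma=W'M^{-1}W$ is positive definite, then $W\Gamma^{-1}W'\succeq M$.*

*Proof.* (a) After diagonalizing $M$, it suffices to treat one eigenvalue $\lambda$ and scalars $a,b$. Since $\lambda(\lambda-\delta)>0$,

$$\frac{(a+b)^2}{\lambda-\delta}-\frac{a^2}\lambda+\frac{b^2}\delta=\frac{(\delta a+\lambda b)^2}{\delta\lambda(\lambda-\delta)}\ge0.$$

(b) Let the columns of $Z$ be a basis of the kernel of $W'M^{-1}$. Then $X=[W|Z]$ is nonsingular, and $X'M^{-1}X$ is block diagonal with blocks $\Gamma$ and $\Delta=Z'M^{-1}Z$. By Sylvester's law of inertia, $\Delta$ is negative definite (or absent, if $d=n$). Inversion gives

$$M=W\Gamma^{-1}W'+Z\Delta^{-1}Z'\preceq W\Gamma^{-1}W'.\qquad\square$$

## References

1. Anagnostides, I., Panageas, I., Patris, N., and Sandholm, T. (2026), (Doubly) exponential lower bounds for follow the regularized leader in potential games, arXiv:2601.23248.
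2. Bomze, I.M. (1997), Evolution towards the maximum clique, *J. Global Optimiz.* **10**, 143–164.
3. Bomze, I.M., Budinich, M., Pelillo, M., and Rossi, C. (2002), Annealed replication: a new heuristic for the maximum clique problem, *Discrete Appl. Math.* **121**, 27–49.
4. Cheung, Y.K. and Piliouras, G. (2020), Chaos, extremism and optimism: volume analysis of learning in games, arXiv:2005.13996.
5. Du, S.S., Jin, C., Lee, J.D., Jordan, M.I., Póczos, B., and Singh, A. (2017), Gradient descent can take exponential time to escape saddle points, arXiv:1705.10412.
6. Jin, C., Ge, R., Netrapalli, P., Kakade, S.M., and Jordan, M.I. (2017), How to escape saddle points efficiently, arXiv:1703.00887.
7. Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., and Recht, B. (2017), First-order methods almost always avoid saddle points, arXiv:1710.07406.
8. Losert, V. and Akin, E. (1983), Dynamics of games and genes: discrete versus continuous time, *J. Math. Biol.* **17**, 241–251.
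9. Mooij, N. and Kryven, I. (2024), Finding large independent sets in networks using competitive dynamics, arXiv:2409.01336.
10. Motzkin, T.S. and Straus, E.G. (1965), Maxima for graphs and a new proof of a theorem of Turán, *Canadian J. Math.* **17**, 533–540.
11. Pelillo, M. (1995), Relaxation labeling networks for the maximum clique problem, *J. Artif. Neural Networks* **2**, 313–327.
12. Pelillo, M. and Torsello, A. (2006), Payoff-monotonic game dynamics and the maximum clique problem, *Neural Computation* **18**, 1215–1258.
13. Smith, R.A. (1980), Existence of periodic orbits of autonomous ordinary differential equations, *Proc. Roy. Soc. Edinburgh A* **85**, 153–172.
14. Spielman, D.A. and Teng, S.-H. (2004), Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM* **51**, 385–463.
15. Wojtkowski, M.P. (2001), Monotonicity, $\mathcal J$-algebra of Potapov and Lyapunov exponents, *Proc. Sympos. Pure Math.* **69**, 499–521.
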